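# A SHORT CONVERGENCE PROOF FOR THE APPROXIMATE ALTERNATING LINEARIZATION DECOMPOSITION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of the convergence theorem of Li, Pang and Xia (2010) for alternating linearization with inexact subproblems. One potential function, summed over descent and null steps together, replaces the separate analyses of the two kinds of steps. Examples show that the published statement needs two corrections. The proximal weights must not grow too fast relative to the errors, and monotonicity of the objective values needs a safeguard in the descent test. The growth condition holds for all bounded weights. For exact subproblems neither correction is needed, and we recover the theorem of Kiwiel, Rosa and Ruszczyński (1999), unbounded weights included.

AMS Mathematics Subject Classification: 90C25, 65K05.

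*Key words and phrases*: convex programming, alternating linearization, inexact proximal step, potential function.

## 1. Introduction

Decomposition methods apply when the parts of an objective are easier to minimize than their sum. We consider

$$\min_x F(x)=h(x)+f(x), \tag{1}$$

where $h:R^n\to(-\infty,+\infty]$ is closed, proper and convex, and $f:R^n\to R$ is convex.

The alternating linearization method of Kiwiel, Rosa and Ruszczyński [5] solves two proximal subproblems per iteration, each with one of the two functions linearized. The proximal center moves only when a descent test is passed. For a bundle version see [4], and for the relation to operator splitting see [7].

Li, Pang and Xia [6] solve the subproblems up to geometrically decreasing tolerances $\varepsilon_k$. Their main result, [6, Theorem 2], makes four assertions about the centers $x^k$:

1. $F(x^k)\downarrow\inf F$.
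2. The centers converge to a minimizer if there is one.
3. Otherwise $\|x^k\|\to\infty$.
4. If a minimizer exists and the proximal weights $\mu_k$ are bounded, then the model slopes are bounded and accumulate only at pairs that certify optimality.

The proof in [6] follows [5]. It estimates the progress of a null step by differentiating and integrating the optimal value of a parametric family of relaxations. It then treats runs with finitely many and with infinitely many descent steps separately, and refers to [5] for the concluding arguments.

Our proof uses the single potential

$$\Phi_k=cF(x^k)-\xi_k,$$

where $\xi_k$ is the value reached in the first subproblem of iteration $k$ and $c>1$ is a constant. Up to errors, $\Phi_k$ falls at *every* iteration by a multiple of the squared distance between consecutive trial points. When $F(x^k)$ is bounded below, one summation absorbs the errors and shows that these distances tend to zero along the whole sequence. We need no relaxations, no convergence theorem for an inner loop, and no distinction according to the number of descent steps. From convex analysis we use only the continuity of $f$ and the quadratic growth of a strongly convex function about its minimizer.

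The individual estimates have precedents. A gain of a squared step length in the subproblem value is familiar from null steps of bundle methods [1, 4] and from the dual view of Dykstra's algorithm [3]. A bound on the loss at a descent step of the bundle method appears in [2, Lemma 3], where it is quoted from [8]. The distance argument in Lemma 3(a) is standard [1, 5, 6], and the use of the weight test in Lemma 3(c) goes back to [5]. Our contribution is to combine the gain and the loss in one inequality that also controls the errors.

The statement in [6] is false as printed. Assertions 1–3 can fail when $\mu_k$ grows like $1/\varepsilon_k$, and an inexact descent step can increase $F$. We prove all the convergence assertions under the condition $\liminf\mu_k\varepsilon_k=0$ for the notion of approximate solution used in the proofs of [6]. This condition is sharp. The same argument covers approximate solutions in the weaker sense of function values, under $\liminf\mu_k^2\varepsilon_k=0$. Monotonicity holds for exact subproblems, and in general once the descent test is safeguarded.

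Section 2 states the algorithm and gives the counterexamples. Section 3 derives the potential inequality, and Section 4 deduces the theorem.

## 2. The Approximate Alternating Linearization Decomposition Algorithm

**Notations**

| Symbol | Meaning |
|---|---|
| $x^k,\ \mu_k$ | Proximal center and weight |
| $\Vert u\Vert_k$ | $\sqrt{\mu_k}\,\Vert u\Vert$ |
| $w_k$ | $\frac12\Vert\cdot-x^k\Vert_k^2$ |
| $\widetilde h_k$ | $h(z_h^k)+\langle g_h^k,\cdot-z_h^k\rangle$ |
| $\widetilde f_k$ | $f(z_f^{k-1})+\langle g_f^{k-1},\cdot-z_f^{k-1}\rangle$ |
| $v_k$ | Predicted decrease, $F(x^k)-h(z_h^k)-\widetilde f_k(z_h^k)$ |
| $\delta_k$ | Model error, $f(z_h^k)-\widetilde f_k(z_h^k)$ |
| $K$ | Set of indices of descent steps |

As usual, $g\in\partial_\varepsilon h(z)$ means that $h(u)\ge h(z)+\langle g,u-z\rangle-\varepsilon$ for all $u$.

**Algorithm** ([6, Algorithm II]).

**Step 0: Initialization.** Take $x^1\in\operatorname{dom}h$, $z_f^0\in R^n$ and $g_f^0\in\partial_{\varepsilon_0}f(z_f^0)$. Fix $\mu_1\ge\mu_{\min}>0$, $\kappa>1$, $\beta_0>0$ and $\beta_1\in(0,1)$. Put $k=1$.

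**Step 1: The $h$-subproblem.** Find an $\varepsilon_k$-approximate minimizer $z_h^k$ of $h+\widetilde f_k+w_k$. Put $g_h^k=-g_f^{k-1}-\mu_k(z_h^k-x^k)$.

**Step 2: Descent test.** Put $x^{k+1}=z_h^k$ if $F(z_h^k)\le F(x^k)-\beta_1v_k$ (descent step), and $x^{k+1}=x^k$ if not (null step).

**Step 3: Weight update.** If $x^{k+1}=z_h^k$, take any $\mu_{k+1}\in[\max\{\mu_{\min},\mu_k/\kappa\},\mu_k]$. Otherwise take any $\mu_{k+1}\ge\mu_k$ if $\beta_0v_k\le\delta_k\|z_h^k-x^k\|$, and keep $\mu_{k+1}=\mu_k$ if not.

**Step 4: The $f$-subproblem.** Find an $\varepsilon_k$-approximate minimizer $z_f^k$ of $\widetilde h_k+f+w_{k+1}$. Put $g_f^k=-g_h^k-\mu_{k+1}(z_f^k-x^{k+1})$. Increase $k$ by one and return to Step 1.

**Remarks**

(i) The notation table in [6] has $h(z_h^{k-1})$ in the definition of $\widetilde h_k$ and $\sigma$ in that of $g_h^k$. We read these as $h(z_h^k)$ and $\mu_k$, as the proofs there do.

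(ii) Two meanings of "$\varepsilon_k$-approximate minimizer" occur in [6]:

- **(S)** $g_h^k\in\partial_{\varepsilon_k}h(z_h^k)$ and $g_f^k\in\partial_{\varepsilon_k}f(z_f^k)$.
- **(V)** The value reached in each subproblem is within $\varepsilon_k$ of its minimum.

They are treated there as equivalent, and the proofs use (S). In fact (S) implies (V), by (2) and (3) below. The converse fails, since for $h=0$ condition (S) forces an exact solution in Step 1. We cover both meanings by putting

$$\tau_k=\varepsilon_{k-1}\ \text{ in case (S)},\qquad \tau_k=\sqrt{2\varepsilon_{k-1}}\ \text{ in case (V)}.$$

(iii) Throughout, we assume $1>\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ and $\sum_k\tau_k<\infty$. This includes the tolerances $\varepsilon_k=\gamma^k\varepsilon_0$, $\gamma\in(0,1)$, of [6], and the exact method $\varepsilon_k\equiv0$ of [5].

(iv) We also allow the *safeguarded test* $F(z_h^k)\le F(x^k)-\beta_1\max\{v_k,0\}$ in Step 2. All proofs below apply to either test.

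(v) The growth condition on the weights is

$$\liminf_{k\to\infty}\mu_k\tau_k=0. \tag{G}$$

It holds automatically if $\{\mu_k\}$ is bounded or the subproblems are solved exactly.

The following examples show why (iv) and (v) are needed. Both satisfy (S), hence also (V).

**Example 1** (*the original test is not monotone*). On $R$, let $h=0$ and $f=|\cdot|$. Take $x^1=0$, $z_f^0=1$, $g_f^0=\varepsilon_0=\beta_1=\frac12$ and $\mu_k\equiv4$. Then $\widetilde f_1(u)=(1+u)/2$. The exact solution in Step 1 is $z_h^1=-\frac18$, and $v_1=-\frac7{16}$. The test $\frac18\le\frac7{32}$ is passed, so $F(x^2)=\frac18>0=F(x^1)$.

**Example 2** (*fast growth of the weights stalls the method*). Let $\{\mu_k\}$ be any nondecreasing sequence with $\inf_k\mu_k\varepsilon_k>0$, and choose $a>0$ with $8a^2\le\mu_k\varepsilon_k$ for all $k$. On $R^2$ let

$$h(u)=\max\{a(u_1+2|u_2|),\,-1\},\qquad f=0,\qquad g=(a,2a).$$

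Starting from $z_f^0=g_f^0=0$, the following is a valid run:

$$x^k=0,\quad z_h^k=-g/\mu_k,\quad g_h^k=g,\quad z_f^k=-g/\mu_{k+1},\quad g_f^k=0.$$

Indeed, $h(z_h^k)=3a^2/\mu_k$, so $\widetilde h_k(u)=\langle g,u\rangle+8a^2/\mu_k\le h(u)+\varepsilon_k$, and Step 4 is exact. Also $v_k=-3a^2/\mu_k$ and $\delta_k=0$. Hence every step is null, and Step 3 permits every increase of the weight.

Thus $F(x^k)\equiv0$ although $\min F=-1$, and assertions 1 and 2 fail. For $h(u)=a(u_1+2|u_2|)$ the same run contradicts assertion 3.

With the tolerances of [6], every nondecreasing weight sequence that violates (G) in case (S) therefore occurs in a failing run. In this sense (G) is sharp in case (S). We do not claim that it is sharp in case (V).

## 3. The Potential Function

Put $p^k=g_h^k+g_f^{k-1}=\mu_k(x^k-z_h^k)$ and

$$d_k=\|z_h^k-x^k\|_k,\qquad s_k=\|z_h^k-z_f^{k-1}\|_k,$$

$$\xi_k=(h+\widetilde f_k+w_k)(z_h^k)=F(x^k)-v_k+\tfrac12d_k^2 .$$

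By the definitions of $g_h^k$ and $g_f^k$, the quadratics on the left below are stationary at $z_h^k$ and $z_f^k$, respectively. Hence

$$\widetilde h_k+\widetilde f_k+w_k=\xi_k+\tfrac12\|\cdot-z_h^k\|_k^2, \tag{2}$$

$$\widetilde h_k+\widetilde f_{k+1}+w_{k+1}=(\widetilde h_k+f+w_{k+1})(z_f^k)+\tfrac12\|\cdot-z_f^k\|_{k+1}^2. \tag{3}$$

Step 3 ensures $\mu_{\min}\le\mu_k\le\kappa\mu_{k+1}$. The letter $C$ denotes positive constants that do not depend on the iteration index.

**Lemma 1.** *For all $k\ge1$ and $u\in R^n$:*

(a) $\widetilde h_k(u)\le h(u)+\tau_k(1+\|u-z_h^k\|_k)$ *and* $\widetilde f_k(u)\le f(u)+\tau_k(1+\|u-z_f^{k-1}\|_k)$;

(b) $F(u)\ge F(x^k)-v_k+\langle p^k,u-z_h^k\rangle-\tau_k(2+s_k+2\|u-z_h^k\|_k)$;

(c) $d_k^2\le v_k+\tau_k(2+s_k+2d_k)$.

*Proof.* In case (S), and for $\widetilde f_1$ in either case, (a) is immediate from $\varepsilon_k\le\varepsilon_{k-1}\le\tau_k$.

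In case (V), let $z^*$ minimize $\varphi=h+\widetilde f_k+w_k$, so that $\varphi(u)\ge\varphi(z^*)+\frac12\|u-z^*\|_k^2$. Taking $u=z_h^k$ gives $\|z_h^k-z^*\|_k\le\tau_k$. Expanding the square about $z_h^k$ then gives

$$\varphi(u)\ge\xi_k-\varepsilon_k+\tfrac12\|u-z_h^k\|_k^2-\tau_k\|u-z_h^k\|_k .$$

Subtracting (2) proves the first inequality in (a). The second follows in the same way from the $f$-subproblem and (3) at iteration $k-1$.

Adding the two inequalities in (a) gives (b), and (c) is (b) at $u=x^k$. □

**Lemma 2.** *Suppose that $F(x^k)$ does not tend to $-\infty$. Then $F(x^k)$ has a finite limit, $s_k\to0$, $\{d_k\}$ is bounded, and $\sum_{k\in K}|v_k|<\infty$.*

*Proof.* Write

$$t_k=\|z_f^k-z_h^k\|_k,\qquad m_k=\|x^{k+1}-x^k\|_k,\qquad e_k=\tau_k(1+s_k+s_{k+1}+t_k+m_k).$$

Then $\|z_h^{k+1}-z_h^k\|_k\le\sqrt\kappa\,s_{k+1}+t_k$ and $\|z_f^k-z_f^{k-1}\|_k\le t_k+s_k$. Using Lemma 1(a) for $h$, then (3), then Lemma 1(a) for $f$, we get

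$$\begin{aligned}
\xi_{k+1}&\ge(\widetilde h_k+\widetilde f_{k+1}+w_{k+1})(z_h^{k+1})-Ce_k\\
&=(\widetilde h_k+f+w_{k+1})(z_f^k)+\tfrac12s_{k+1}^2-Ce_k\\
&\ge(\widetilde h_k+\widetilde f_k+w_{k+1})(z_f^k)+\tfrac12s_{k+1}^2-Ce_k .
\end{aligned}$$

Consider the first term of the last line. If $x^{k+1}\ne z_h^k$, then $w_{k+1}\ge w_k$, so by (2) this term is at least $\xi_k+\frac12t_k^2$. If $x^{k+1}=z_h^k$, then $d_k=m_k$, and the term equals

$$\xi_k-\tfrac12m_k^2+\langle p^k,z_f^k-z_h^k\rangle+\frac{\mu_{k+1}}{2\mu_k}t_k^2\ \ge\ \xi_k-\tfrac12m_k^2-m_kt_k+\frac{t_k^2}{2\kappa}.$$

Since $m_kt_k\le\kappa m_k^2+t_k^2/(4\kappa)$, in both cases

$$\xi_{k+1}\ge\xi_k+\tfrac12s_{k+1}^2+\frac{t_k^2}{4\kappa}-\left(\kappa+\tfrac12\right)m_k^2-Ce_k. \tag{4}$$

The descent test and Lemma 1(c) give

$$F(x^{k+1})\le F(x^k)-\beta_1m_k^2+Ce_k \tag{5}$$

for $k\in K$, and (5) is trivial at null steps. Put $c=2\kappa/\beta_1>1$ and $\Phi_k=cF(x^k)-\xi_k$. By (4) and (5), for every $k$,

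$$\boxed{\ \Phi_{k+1}+\frac1{4\kappa}\left(s_{k+1}^2+t_k^2+m_k^2\right)\le\Phi_k+Ce_k.\ } \tag{6}$$

Define $X_N\ge0$ by $X_N^2=d_N^2+\sum_{k<N}(s_{k+1}^2+t_k^2+m_k^2)$. Then $e_k\le C\tau_k(1+X_N)$ for $k<N$, and Lemma 1(c) gives

$$\Phi_N=(c-1)F(x^N)+v_N-\tfrac12d_N^2\ \ge\ (c-1)F(x^N)+\tfrac12d_N^2-C(1+X_N).$$

Summing (6) over $k<N$ and using $\sum\tau_k<\infty$, we obtain

$$(c-1)F(x^N)+\frac{X_N^2}{4\kappa}\le C(1+X_N). \tag{7}$$

By hypothesis, $F(x^N)$ is bounded below along a subsequence. By (7), $X_N$ is bounded along that subsequence. Hence $\sum(s_{k+1}^2+t_k^2+m_k^2)<\infty$, and so $s_k\to0$ and $m_k\to0$.

For $k\in K$ we have $d_k=m_k$, so Lemma 1(c) now gives $v_k\ge-C\tau_k$. By the descent test,

$$F(x^{k+1})+\beta_1|v_k|\le F(x^k)+C\tau_k\qquad(k\in K).$$

Thus $F(x^k)+C\sum_{j\ge k}\tau_j$ is nonincreasing and falls by at least $\beta_1|v_k|$ at each $k\in K$. It does not tend to $-\infty$, so $F(x^k)$ has a finite limit and $\sum_{k\in K}|v_k|<\infty$. Finally, (7) now bounds $X_N$, and hence $d_N$, for all $N$. □

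## 4. Convergence analysis

Let

$$U=\{u: F(u)\le F(x^k)\text{ for all large }k\}.$$

This set contains $\operatorname{Argmin}F$.

**Lemma 3.** *Suppose that $U\neq\emptyset$. Then:*

(a) $\|x^k-u\|$ *converges for every* $u\in U$;

(b) $\delta_k\to0$, $v_k\to0$ *and* $d_k\to0$;

(c) *if* (G) *holds, then* $F(x^k)\to\inf F$.

*Proof.* Since $U\ne\emptyset$, Lemma 2 applies, and Lemma 1(c) becomes

$$d_k^2\le v_k+C\tau_k. \tag{8}$$

(a) Put $r_k=\|x^k-u\|$. For $k\in K$ we have $x^{k+1}=z_h^k=x^k-p^k/\mu_k$. So, for large $k\in K$, Lemma 1(b) gives

$$r_{k+1}^2-r_k^2\le\frac2{\mu_k}\langle p^k,u-z_h^k\rangle\le C(|v_k|+\tau_k)(1+r_{k+1}).$$

At null steps $r_{k+1}=r_k$. Hence, from some index $k_0$ on, $r_{k+1}^2\le r_k^2+a_k(1+r_{k+1})$ with summable $a_k\ge0$.

The number $M=\max_{k_0\le k\le N}r_k$ therefore satisfies $M^2\le C(1+M)$ with $C$ independent of $N$, so $\{r_k\}$ is bounded. The increases of $r_k^2$ are then summable, and $r_k$ converges.

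(b) By (a) and Lemma 2, the sequences $\{z_h^k\}$ and $\{z_f^k\}$ are bounded and $z_h^k-z_f^{k-1}\to0$. Put $y^k=2z_f^{k-1}-z_h^k$. As $\widetilde f_k$ is affine, $\widetilde f_k(z_h^k)=2f(z_f^{k-1})-\widetilde f_k(y^k)$. Lemma 1(a) at $z_h^k$ and at $y^k$ gives

$$-C\tau_k\le\delta_k\le f(z_h^k)+f(y^k)-2f(z_f^{k-1})+C\tau_k .$$

Since $f$ is uniformly continuous on bounded sets, $\delta_k\to0$.

At a null step with $v_k\ge0$, the failed test reads $\delta_k-v_k>-\beta_1v_k$, that is, $v_k<\delta_k/(1-\beta_1)$. Together with $\sum_{k\in K}|v_k|<\infty$, this gives $\limsup v_k\le0$. By (8), $v_k\to0$ and $d_k\to0$.

(c) It suffices to find a subsequence along which $p^k\to0$ and $\mu_k\tau_k\to0$. Along it $\sqrt{\mu_k}\,\tau_k\to0$ as well, so Lemma 1(b) yields $F(u)\ge\lim F(x^k)$ for every $u\in R^n$.

If $\{\mu_k\}$ is bounded, the whole sequence will do, because $\|p^k\|=\sqrt{\mu_k}\,d_k$.

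Otherwise $J=\{j:\mu_{j+1}>\mu_j\}$ is infinite. For any $k$, the first $j\in J$ with $j\ge k$ satisfies $\mu_j\tau_j\le\mu_k\tau_k$. So by (G), $\mu_j\tau_j\to0$ along a subsequence of $J$. For $j\in J$, Step 3 gives $\beta_0\mu_jv_j\le\delta_j\|p^j\|$. Multiplying (8) by $\mu_j$, we get

$$\|p^j\|^2\le\frac{\delta_j}{\beta_0}\|p^j\|+C\mu_j\tau_j .$$

Since $\delta_j\to0$, it follows that $p^j\to0$ along that subsequence. □

We can now prove the corrected form of [6, Theorem 2].

**Theorem 1.** *Let the Algorithm be applied to* (1), *in case* (S) *or* (V), *with either descent test and with tolerances as in Remark* (iii). *Assume* (G), *which is automatic for bounded weights and for exact subproblems. Then:*

(1) $F(x^k)\to\inf F$. *The convergence is monotone if the subproblems are solved exactly ($\varepsilon_k\equiv0$) or the safeguarded test is used.*

(2) *If $\operatorname{Argmin}F\ne\emptyset$, then $x^k$ converges to some $\hat x\in\operatorname{Argmin}F$.*

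(3) *If $\operatorname{Argmin}F=\emptyset$, then $\|x^k\|\to\infty$.*

(4) *If $\operatorname{Argmin}F\neq\emptyset$ and $\{\mu_k\}$ is bounded, then $\{g_f^k\}$ and $\{g_h^k\}$ are bounded, $g_h^k+g_f^{k-1}\to0$ and $g_h^k+g_f^k\to0$. Each accumulation point $(\hat g_f,\hat g_h)$ of $\{(g_f^k,g_h^k)\}$ satisfies*

$$\hat g_f\in\partial f(\hat x),\qquad \hat g_h\in\partial h(\hat x),\qquad \hat g_f+\hat g_h=0 .$$

*In particular, the inclusions hold with $\partial_\varepsilon$ in place of $\partial$ for every $\varepsilon\ge0$.*

*Proof.* (1) By Lemma 2, $F(x^k)$ has a limit in $[-\infty,\infty)$. If this limit exceeded $\inf F$, then $U$ would be nonempty, and Lemma 3(c) would give a contradiction. Monotonicity is clear for the safeguarded test. If $\varepsilon_k\equiv0$, the two tests coincide, since $v_k\ge0$ by Lemma 1(c).

(2) and (3) By (1) and the lower semicontinuity of $F$, every cluster point of $\{x^k\}$ minimizes $F$. This proves (3). If a minimizer exists, then $\{x^k\}$ is bounded by Lemma 3(a), so it has a cluster point $\hat x\in\operatorname{Argmin}F\subset U$. By Lemma 3(a) again, $\|x^k-\hat x\|$ converges, and its limit must be $0$.

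(4) Since $d_k\to0$ and $s_k\to0$, both $z_h^k$ and $z_f^k$ tend to $\hat x$. Moreover,

$$\|g_h^k+g_f^{k-1}\|=\sqrt{\mu_k}\,d_k\to0,\qquad \|g_h^k+g_f^k\|\le\sqrt{\mu_{k+1}}\,(d_{k+1}+s_{k+1})\to0 .$$

For every unit vector $b$, Lemma 1(a) gives

$$\langle g_f^k,b\rangle\le f(z_f^k+b)-f(z_f^k)+C .$$

So $\{g_f^k\}$ is bounded, and hence so is $\{g_h^k\}$.

Now fix $u$ and pass to the limit in the inequalities of Lemma 1(a) for $\widetilde h_k$ and $\widetilde f_{k+1}$, along a subsequence with $(g_f^k,g_h^k)\to(\hat g_f,\hat g_h)$. The error terms tend to zero, and lower semicontinuity gives

$$h(u)\ge h(\hat x)+\langle\hat g_h,u-\hat x\rangle,\qquad f(u)\ge f(\hat x)+\langle\hat g_f,u-\hat x\rangle .$$

Finally, $\hat g_f+\hat g_h=0$ because $g_h^k+g_f^k\to0$. □

For $\varepsilon_k\equiv0$, Theorem 1 is the convergence theorem for the exact method [5, Theorem 4.8], with no restriction on the weights beyond Step 3. In that case every term containing $\tau_k$ or $e_k$ vanishes from the proof, and $\Phi_k$ itself is nonincreasing.

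## References

1. R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Programming **62** (1993), 261–275.
2. Y. Du and A. Ruszczyński, *Rate of convergence of the bundle method*, arXiv:1609.00842 (2016).
3. N. Gaffke and R. Mathar, *A cyclic projection algorithm via duality*, Metrika **36** (1989), 29–54.
4. K. C. Kiwiel, *An alternating linearization bundle method for convex optimization and nonlinear multicommodity flow problems*, Math. Programming **130** (2011), 59–84.
5. K. C. Kiwiel, C. H. Rosa and A. Ruszczyński, *Proximal decomposition via alternating linearization*, SIAM J. Optim. **9** (1999), 668–689.
6. D. Li, L.-P. Pang and Z.-Q. Xia, *An approximate alternating linearization decomposition method*, J. Appl. Math. & Informatics **28** (2010), 1249–1262.
7. X. Lin, M. Pham and A. Ruszczyński, *Alternating linearization for structured regularization problems*, arXiv:1201.0306 (2012).
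8. A. Ruszczyński, *Nonlinear Optimization*, Princeton University Press, 2006.
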